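\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\H}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathcal R}
\newcommand{\be}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HS}{\mathrm{HS}}

\title{Kernel Methods Are Exactly Minimax for Operator Learning in Hilbert Spaces:
Least Favorable Operators and Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk of learning an operator with values in an
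infinite-dimensional Hilbert space, exactly and at every sample size. The result
covers weakly regular linear operators and balls of Lipschitz, smooth and
holomorphic nonlinear operators. The input distribution is arbitrary, and the
noise is constrained only through its total variance. Each such class contains a
least favorable operator, and ridge regression with the Gram kernel of this
operator is exactly minimax among all estimators. The risk formula persists
without noise. With noise and compact inputs, adaptive sampling gives no gain. One
pass of averaged stochastic gradient descent (SGD), with a member of the class as
its feature map, is minimax up to a factor set by the signal-to-noise ratio. It
follows that the principal component errors and Kolmogorov widths of the outputs
determine the optimal rates. As applications, we find the sharp minimax constant in
the weak regularity problem of Yang and Shi, and the exact order of the risk for
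holomorphic operators on ellipsoids.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in scientific computing ask for a map whose inputs and outputs are
functions, such as the map from the coefficient of a partial differential equation
to its solution. Operator learning estimates this map from finitely many
input--output pairs. Each pair may cost a simulation or an experiment. The basic
questions are therefore how small an error a given number of pairs allows, and
which method achieves it.

Two families of methods compete. Neural operators \cite{neural} depend nonlinearly
on the data. Kernel methods predict by a linear combination of the training
outputs, and they do about as well on standard benchmarks \cite{batlle}; see also
\cite{alberti} for analytic operators. Minimax theory has so far treated one class
and one kind of input distribution at a time. Linear operators in Sobolev scales
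are studied in \cite{chen}. Finite smoothness permits no algebraic rate
\cite{klm,amp}, and Liu \cite{liu} found the order of the risk for Lipschitz
operators under product measures. Holomorphic operators do admit algebraic rates
\cite{adm}. For a uniform product measure and white noise, Hoang, Wang and Zech
\cite{hwz} determined these rates up to an arbitrarily small loss in the exponent.
The survey \cite{survey} asks for a description of minimax rates that is valid at
all noise levels.

Our starting point is the work of Yang and Shi \cite{ys} on SGD for the linear
model $y=S^\dagger x+\epsilon$. Their \emph{weak regularity condition} is
$S^\dagger=JL_C^r$, where $L_C=\be[x\otimes x]$ and $J$ is bounded in operator norm
only. When $\Tr L_C^s<\infty$ with $s<1$, they obtain the prediction rate
$T^{-(2r+1-s)/(2r+2-s)}$ from $T$ samples, and the lower bound
$T^{-(2r+1-s)/(2r+1)}$. Their lower bound spreads both signal and noise over a
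growing number of output directions. For a nonlinear target, their iteration
converges to the best linear approximation; to recover the target itself, they
assume that it lies in a given reproducing kernel Hilbert space.

We show that weak regularity describes the hardest part of nonlinear operator
learning as well. Consider the model
\begin{equation}\label{model}
y_t=F(x_t)+\epsilon_t,\qquad t=1,\dots,T,
\end{equation}
where $F$ belongs to a class $\F$ of maps from a metric space $\X$ to an
infinite-dimensional Hilbert space $\H_2$, and $\be\|\epsilon_t\|^2\le\sigma^2$.
The \emph{Gram kernel} of $F$ is
\[
K_F(x,x')=\langle F(x),F(x')\rangle .
\]
For the usual smoothness classes these kernels form a convex set, because $\H_2$
has room to place two operators side by side. Under this condition we prove
\begin{equation}\label{headline}
\text{minimax risk over }\F
=\max_{F\in\F}\ \be\Big[K_F(x,x)-K_F(x,X)\big(K_F(X,X)+\sigma^2I\big)^{-1}K_F(X,x)\Big].
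\end{equation}
Here $X=(x_1,\dots,x_T)$ and $x$ is a test input. Let $F_*$ be a maximizer. Then
the linear subproblem $\{JF_*:\|J\|\le1\}$ is exactly as hard as all of $\F$, and
ridge regression with the kernel $K_{F_*}$ is minimax over $\F$. On these classes,
no neural operator improves on the worst-case risk of the best kernel method by any
factor.

We then run the SGD iteration of \cite{ys} with a suitable member of $\F$ as its
feature map, and show that its average is minimax up to a constant. We also show
that learning an unknown member of $\F$ is as hard as compressing the outputs of a
known member, and no harder. Finally, we close the gap between the two bounds of
\cite{ys}, including the constant.

The closest earlier results concern scalar outputs, where linear estimators are
only approximately minimax. They are asymptotically minimax on ellipsoids
\cite{pinsker}, and minimax within a factor $1.25$ on quadratically convex
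orthosymmetric sets \cite{dlm}. They lose at most a constant factor on ellipsoids
under random design \cite{pwx}, and a logarithmic factor under finitely many
quadratic constraints \cite{jn}. Lower bounds from Gaussian priors go back to
\cite{pinsker}. The duality between minimax linear estimators and least favorable
covariances is also classical \cite{vp,pilz}. The use of many output directions is
taken from \cite{ys}, and \cite{liu} uses a randomly rotated feature map in a
noiseless lower bound. Our contribution is that, with infinite-dimensional outputs,
the upper and lower bounds meet at finite sample size for all of these classes. The
consequences for SGD and for widths rest on this fact.

Section~\ref{sec:main} states the main results, and Section~\ref{sec:app} gives an
extension and two applications. Section~\ref{sec:basic} collects basic estimates.
Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in
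Section~\ref{sec:lower}. Section~\ref{sec:disc} discusses the scope of the results.
The Appendix contains the proofs for Section~\ref{sec:app}.

\section{Main Results}\label{sec:main}

Let $\X$ be a separable metric space with a Borel probability measure $\mu$, the
test distribution. Let $\H_2$ be an infinite-dimensional real separable Hilbert
space. We write $\|F\|_\mu^2=\int\|F(x)\|^2d\mu(x)$ and
$f\otimes e=\langle e,\cdot\rangle f$. The symbol $\preceq$ denotes the positive
semidefinite order on kernels and on operators.

A \emph{design} is any probability measure $\pi$ on $\X^T$. This includes fixed
inputs, dependent inputs and covariate shift. In \eqref{model} we take $X\sim\pi$.
The noise variables are i.i.d., centered and independent of $X$, and
$\be\|\epsilon_t\|^2\le\sigma^2$. As in \cite{ys}, the worst case is taken over
both the target and the noise law:
\[
\R_\pi=\inf_{\widehat F}\ \sup_{F\in\F}\ \sup_{\text{noise}}\ \be\|\widehat F-F\|_\mu^2 .
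\]
The infimum runs over all measurable, possibly randomized, estimators with values
in $L^2(\mu;\H_2)$. We write $\R_{\rm iid}$ when $\pi=\mu^{\otimes T}$. We write
$\R_{\rm ad}$ when the learner may also choose each $x_t$, possibly at random,
after seeing the earlier outputs. Throughout,
\[
\lambda=\sigma^2/T .
\]

\subsection{Regularity Assumptions}

\begin{assumption}[Gram convexity of $\F$]\label{a1}
The class $\F$ is nonempty and has the following properties.
\begin{itemize}
\item[(i)] If $F\in\F$ and $J:\H_2\to\H_2$ is linear with $\|J\|\le1$, then $JF\in\F$.
\item[(ii)] The set $\K=\{K_F:F\in\F\}$ is convex and closed under pointwise limits.
\item[(iii)] The class is equicontinuous at each point, and its envelope
$\sup_{F\in\F}\|F(x)\|$ is finite and belongs to $L^2(\mu)$.
\end{itemize}
\end{assumption}

Identify $\H_2\oplus\H_2$ with $\H_2$. Then $tK_F+(1-t)K_G$ is the Gram kernel of
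$\sqrt t\,F\oplus\sqrt{1-t}\,G$. By Pythagoras' theorem, this map satisfies every
bound on the norms of values, differences or derivatives that $F$ and $G$ both
satisfy. Assumption~\ref{a1} thus covers the following classes.
\begin{itemize}
\item[(a)] The linear maps $JL_C^r$ with $\|J\|\le R$, or with $\|J\|_\HS\le R$.
These are the weak and strong regularity classes of \cite{ys}.
\item[(b)] Balls of bounded Lipschitz or H\"older maps on any separable metric space.
\item[(c)] Balls of $C^{k,\alpha}$ maps with $0<\alpha\le1$, or of Gevrey maps, on
an open subset of a separable Banach space.
\item[(d)] Maps that extend holomorphically, with a fixed bound, to a fixed
neighborhood of $\X$ in a separable complex Banach space, and real parts of such
holomorphic maps.
\end{itemize}
Closedness follows in the same way in each case. A pointwise limit of kernels
$K_{F_n}$ is the Gram kernel of the map $x\mapsto(F_n(x))_n$ into an ultrapower of
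$\H_2$. This map inherits the defining bounds and has separable range.

The next condition is needed only for rates under i.i.d.\ sampling.

\begin{assumption}[Moment condition]\label{a2}
There is $M\ge\sigma>0$ such that
\[
\int\|F\|^2g^2\,d\mu\le M^2\int g^2\,d\mu
\]
for all $F\in\F$ and all $g$ in the linear span of the functions
$\langle G(\cdot),f\rangle$ with $G\in\F$ and $f\in\H_2$.
\end{assumption}

It holds for every $\mu$ if $\|F(x)\|\le M$ throughout the class. For linear
classes it follows from the fourth-moment condition of \cite{ys}; see
\eqref{moment}.

\subsection{The Exact Minimax Risk}

For a positive semidefinite kernel $K$ and $a\in\mathbb R^T$, set
\[
q_K(a;x,X)=K(x,x)-2a^\top K(X,x)+a^\top\big(K(X,X)+\sigma^2I\big)a ,
\]
where $K(X,x)=(K(x_t,x))_t$ and $K(X,X)=(K(x_t,x_u))_{t,u}$. Define
\[
v_K(x,X)=\min_aq_K(a;x,X),\qquad
b(K,X)=\int v_K(x,X)\,d\mu(x),\qquad
B(K,\pi)=\int b(K,X)\,d\pi(X).
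\]
Thus $v_K$ is the posterior variance in scalar Gaussian process regression with
covariance $K$ and noise variance $\sigma^2$. For $\sigma>0$ it is the bracket in
\eqref{headline}, and the minimizer is
\[
a_K(x,X)=\big(K(X,X)+\sigma^2I\big)^{-1}K(X,x).
\]
Kernel ridge regression is the estimator $\widehat F_K(x)=\sum_ta_K(x,X)_t\,y_t$.

\begin{theorem}\label{t:exact}
Under Assumption~\ref{a1}, for every $T\ge1$, every $\sigma\ge0$ and every design $\pi$,
\[
\R_\pi=\max_{K\in\K}B(K,\pi).
\]
Let $K_*=K_{F_*}$ be any maximizer.
\begin{itemize}
\item[(1)] If $\sigma>0$, the worst-case risk of $\widehat F_{K_*}$ over $\F$ equals
$\R_\pi$. If $\sigma=0$, the worst-case risks of the corresponding estimators for
noise levels $\sigma'\downarrow0$ converge to $\R_\pi$.
\item[(2)] The subclass $\{JF_*:\|J\|\le1\}$ also has minimax risk $\R_\pi$. This
remains true if the worst case is taken only over Gaussian noises whose covariance
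is revealed to the learner.
\end{itemize}
\end{theorem}

Training inputs for a numerical solver can usually be chosen. The second result
shows that they may as well be drawn before any output is seen.

\begin{theorem}\label{t:adapt}
Under Assumption~\ref{a1},
\begin{equation}\label{design}
\inf_\pi\R_\pi=\max_{K\in\K}\ \inf_{X\in\X^T}b(K,X).
\end{equation}
If $\X$ is compact and $\sigma>0$, this number equals $\R_{\rm ad}$.
\end{theorem}

\subsection{Optimality of Stochastic Gradient Descent}

Let $L_F=\int F(x)\otimes F(x)\,d\mu(x)$ be the uncentered covariance of the
outputs, with eigenvalues $\lambda_1(L_F)\ge\lambda_2(L_F)\ge\cdots$. Choose the
feature map
\begin{equation}\label{feature}
\phi\in\operatorname*{arg\,max}_{F\in\F}\ \log\det(I+L_F/\lambda).
\end{equation}
We apply the linear iteration of \cite{ys} to the pairs $(\phi(x_t),y_t)$ and
average the iterates:
\begin{equation}\label{sgd}
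S_1=0,\qquad S_{t+1}=S_t-\eta\,\big(S_t\phi(x_t)-y_t\big)\otimes\phi(x_t),\qquad
\overline S=\frac1T\sum_{t=1}^TS_t .
\end{equation}

\begin{theorem}\label{t:sgd}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and that the inputs are i.i.d.\
with law $\mu$. The maximum in \eqref{feature} is attained. With $\eta=1/(2M^2)$,
for every $T\ge1$, every $F\in\F$ and every admissible noise,
\[
\be\|\overline S\phi-F\|_\mu^2\le\frac{4M^2}{\sigma^2}\,\R_{\rm iid}.
\]
\end{theorem}

The target is not assumed to be a linear function of $\phi$. No source condition or
eigenvalue decay is imposed.

\subsection{Convergence Rates from Output Compression}

Define the worst principal component error and the worst Kolmogorov width of the
outputs by
\[
\mathbf e_N^2=\sup_{F\in\F}\sum_{i>N}\lambda_i(L_F),\qquad
\mathbf d_N=\sup_{F\in\F}d_N(F(\X)),\qquad N\ge0,
\]
where $d_N(Y)=\inf_{\dim V\le N}\sup_{y\in Y}\dist(y,V)$. Note that
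$\mathbf e_N\le\mathbf d_N$. In both quantities the approximating subspace may
depend on $F$, so neither involves any estimation. For a nonincreasing sequence
$\mathbf a$, put
\[
w(\mathbf a,\lambda)=\inf_{N\ge0}\max\{\mathbf a_N^2,\lambda N\}.
\]
For example, $\mathbf a_N\asymp N^{-\alpha}$ gives
$w\asymp\lambda^{2\alpha/(2\alpha+1)}$ as $\lambda\to0$.

\begin{theorem}\label{t:pca}
Suppose that Assumption~\ref{a1} holds.
\begin{itemize}
\item[(1)] Under Assumption~\ref{a2},
$\frac12w(\mathbf e,\lambda)\le\R_{\rm iid}\le8(M/\sigma)^2\,w(\mathbf e,\lambda)$.
\item[(2)] If $\sigma=0$, then
$\mathbf e_T^2\le\R_{\rm ad}\le\inf_\pi\R_\pi\le2\,\mathbf e_{\lfloor T/2\rfloor}^2$.
\end{itemize}
\end{theorem}

Finally, let $\R_{\rm free}$ be the minimax risk under i.i.d.\ sampling when $\mu$
is unknown and the worst case is also taken over all probability measures on $\X$.

\begin{theorem}\label{t:width}
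Suppose that Assumption~\ref{a1} holds, that $\X$ is compact, and that $M\ge\sigma$
bounds $\|F(x)\|$ for all $F\in\F$ and $x\in\X$.
\begin{itemize}
\item[(1)] If $\sigma>0$, then
\[
\tfrac14w(\mathbf d,\lambda)\le\sup_\mu\R_{\rm iid}\le\R_{\rm free}
\le10(M/\sigma)^2\,w(\mathbf d,\lambda).
\]
\item[(2)] For every $\sigma\ge0$,
\[
\tfrac14\max\{\mathbf d_{2T}^2,\,w(\mathbf d,\lambda)\}\le\sup_\mu\R_{\rm ad}
\le4\max\{\mathbf d_{\lfloor T/2\rfloor}^2,\,w(\mathbf d,\lambda)\}.
\]
\end{itemize}
\end{theorem}

Principal component errors of the outputs are known to limit architectures that
have a linear decoder of fixed size \cite{lmk}. Under Assumption~\ref{a1} they limit
every estimator, and they are the only obstruction. Part (2) of
Theorem~\ref{t:width} gives a description at all noise levels of the kind requested
in \cite{survey}, for randomized designs and the worst test distribution.

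\section{Extensions and Applications}\label{sec:app}

\subsection{Finite Output Dimension and a Fixed Noise Law}

Theorem~\ref{t:exact} already holds approximately in moderate output dimension. In
this subsection $\X$ is finite, and $\H_2$ may have any positive dimension. Let
$A_1,\dots,A_\ell$ be positive semidefinite matrices indexed by $\X$ whose sum is
positive definite. Put
\[
\K=\{K\succeq0:\Tr(A_jK)\le1\text{ for all }j\},\qquad \F=\{F:\X\to\H_2:K_F\in\K\}.
\]

\begin{theorem}\label{t:finite}
Fix the noise law $N(0,\sigma^2\Gamma)$, where $\Tr\Gamma=1$, and let
$m=1/\|\Gamma\|$. Let $B_*=\max_{K\in\K}B(K,\pi)$. For every $0<\delta<1$, the
minimax risk over $\F$ lies between
\[
(1-\delta)\Big(1+\sqrt{2\log(3\ell/\delta^2)/m}\Big)^{-2}B_*
\qquad\text{and}\qquad B_* .
\]
\end{theorem}

Bounded Lipschitz maps are described by $\ell\le|\X|^2$ such constraints. Kernel
ridge regression is therefore minimax for them up to a factor $1+o(1)$ as soon as
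$m\gg\log|\X|$. At $m=1$ we recover a logarithmic factor as in \cite{jn}.

\subsection{Application to Weakly Regular Linear Operators}

Let $\X=\H_1$ be an infinite-dimensional real separable Hilbert space. A map has the
form $JL_C^r$ with $\|J\|\le R$ if and only if its Gram kernel satisfies
\[
K_F\preceq K_0,\qquad K_0(x,x')=R^2\langle L_C^rx,L_C^rx'\rangle .
\]
Since $B$ is monotone in the kernel, $K_0$ is least favorable for every design. For
a known input law and $\sigma>0$, an exactly minimax estimator is thus
$\widehat JL_C^r$, where $\widehat J$ minimizes
\[
\sum_t\|y_t-JL_C^rx_t\|^2+\sigma^2R^{-2}\|J\|_\HS^2 .
\]
The penalty is Hilbert--Schmidt even though the true $J$ need not be. Likewise,
$\phi(x)=RL_C^rx$ solves \eqref{feature} for every $T$, once $\H_1$ is embedded
isometrically in $\H_2$.

In \cite{ys} the input law is unknown. Fix $r,R,\sigma,Q>0$, $0<s\le1$ and $c\ge3$.
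Their class $\mathcal P_\omega$ consists of the laws of $(x,y)$ with
$y=S^\dagger x+\epsilon$, $S^\dagger=JL_C^r$ and $\|J\|\le R$. The noise is centered
and independent of $x$, with $\be\|\epsilon\|^2=\sigma^2$. The input satisfies
\[
\Tr L_C\le1,\qquad\Tr L_C^s\le Q,\qquad
\be\langle x,f\rangle^4\le c\,(\be\langle x,f\rangle^2)^2\quad(f\in\H_1).
\]
Applying Cauchy--Schwarz to each coordinate of $Ax$ gives, for bounded linear $A$,
\begin{equation}\label{moment}
\be\big[\|Ax\|^2\langle x,f\rangle^2\big]\le c\,\be\|Ax\|^2\,\be\langle x,f\rangle^2 .
\end{equation}

\begin{theorem}\label{t:weak}
Let $\theta=s/(2r+1)$. Let $Q_s=Q$ if $s<1$, and $Q_s=\min\{Q,1\}$ if $s=1$. As
$T\to\infty$,
\[
\inf_{\widehat S}\sup_{\mathcal P_\omega}\be\big\|(\widehat S-S^\dagger)L_C^{1/2}\big\|_\HS^2
=(1+o(1))\,\theta^\theta(1-\theta)^{1-\theta}\,Q_sR^{2\theta}
\Big(\frac{\sigma^2}T\Big)^{1-\theta}.
\]
With $\widehat L=T^{-1}\sum_tx_t\otimes x_t$, this risk is attained by
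\begin{equation}\label{filter}
\widehat S=\Big(\frac1T\sum_ty_t\otimes x_t\Big)\,
\widehat L^{2r}\Big(\widehat L^{2r+1}+\frac{\sigma^2}{R^2T}\Big)^{-1}.
\end{equation}
\end{theorem}

In particular, the exponent in the lower bound of \cite{ys} is the correct one.

\subsection{Application to Polynomial and Holomorphic Operators}

Theorem~\ref{t:width} turns width estimates for solution manifolds, such as those
in \cite{cd,lz}, into learning rates under every input distribution. These
estimates need not be uniform over the class. Indeed, suppose that
$d_N(F(\X))=O(N^{-\alpha})$ for each $F\in\F$. Then $\mathbf d_N=O(N^{-\alpha})$.
Otherwise there would be $F_j$ and $N_j$ with
$d_{N_j}(F_j(\X))\ge j2^jN_j^{-\alpha}$, and $\bigoplus_{j\ge1}2^{-j}F_j\in\F$ would
violate the hypothesis.

In the following example the exact order can be computed. Let $\mathbb B$ be the
open unit ball of complex $\ell^2$. For $\alpha>0$, put
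\[
\X=\big\{\big((k+1)^{-\alpha}z_k\big)_{k\ge1}:\|z\|\le1\big\}\subset\mathbb B .
\]
Fix $D\in\{1,2,\dots,\infty\}$. Let $\F$ consist of the restrictions to $\X$ of the
maps $\operatorname{Re}G$, where $G:\mathbb B\to\H_2\otimes\mathbb C$ is holomorphic
and bounded by $1$. If $D<\infty$, we also require $G$ to be a polynomial of degree
at most $D$. For large $u$, define
\[
\Lambda(u)=\begin{cases}(\log u)^{D-1},&D<\infty,\\
e^{2\sqrt{\log u}}(\log u)^{-3/4},&D=\infty,\end{cases}
\qquad
\psi(u)=\bigg(\frac{\Lambda(u^{1/(2\alpha+1)})}u\bigg)^{\frac{2\alpha}{2\alpha+1}},
\]
and set $\psi(\infty)=0$.

\begin{theorem}\label{t:hol}
For this class, $\R_{\rm free}\asymp\psi(T)$ as $T\to\infty$, for each fixed
$\sigma>0$. Moreover, uniformly in $0\le\sigma\le1$,
\[
\sup_\mu\R_{\rm ad}\asymp\big(\Lambda(T)/T\big)^{2\alpha}+\psi(T/\sigma^2).
\]
\end{theorem}

For $D=\infty$ the risk exceeds $T^{-2\alpha/(2\alpha+1)}$ by more than any power
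of $\log T$. On this class, the small loss in the exponent that is customary for
holomorphic operators cannot be replaced by logarithmic factors.

\section{Error Decomposition and Basic Estimates}\label{sec:basic}

For a Gram kernel, the quadratic form $q$ is a squared bias plus a variance:
\begin{equation}\label{qform}
q_{K_F}(a;x,X)=\Big\|F(x)-\sum_ta_tF(x_t)\Big\|^2+\sigma^2|a|^2 .
\end{equation}
Hence a \emph{linear estimator} $\widehat F(x)=\sum_ta_t(x,X)y_t$ satisfies
\begin{equation}\label{linrisk}
\be\|\widehat F-F\|_\mu^2\le\mathcal Q(a,K_F),\qquad
\mathcal Q(a,K):=\iint q_K\big(a(x,X);x,X\big)\,d\mu\,d\pi ,
\end{equation}
with equality when $\be\|\epsilon_t\|^2=\sigma^2$. The functional $\mathcal Q$ is
affine in $K$, and $\mathcal Q(a,K)\ge B(K,\pi)$.

We shall use the Tikhonov identity
\begin{equation}\label{tik}
\min_g\big\{\|\Phi g-f\|^2+\gamma\|g\|^2\big\}
=\gamma\big\langle f,(\Phi\Phi^*+\gamma)^{-1}f\big\rangle,\qquad\gamma>0,
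\end{equation}
valid for any bounded operator $\Phi$ between Hilbert spaces. Applied to
\eqref{qform} with $\sigma>0$, it gives
\begin{equation}\label{btrace}
b(K_F,X)=\lambda\Tr\big[L_F(L_{F,X}+\lambda)^{-1}\big],\qquad
L_{F,X}=\frac1T\sum_tF(x_t)\otimes F(x_t).
\end{equation}
Let $\mathcal L_F$ be the integral operator on $L^2(\mu)$ with kernel $K_F$. If
$\Phi f=\langle F(\cdot),f\rangle$, then $\mathcal L_F=\Phi\Phi^*$ and
$L_F=\Phi^*\Phi$. These two operators have the same nonzero eigenvalues.

\begin{lemma}\label{l:compact}
Under Assumption~\ref{a1}, the set $\K$ is compact and metrizable for pointwise
convergence, and $(K,x,x')\mapsto K(x,x')$ is continuous. The function
$B(\cdot,\pi)$ is concave and upper semicontinuous, and it is continuous if
$\sigma>0$. The set $\{\mathcal L_F:F\in\F\}$ is convex and compact in trace norm.
\end{lemma}

\begin{proof}
The kernels are equicontinuous and pointwise bounded on a separable space, and $\K$
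is closed. This gives the first assertion. Since $v_K$ is a minimum of affine
functions of $K$, it is concave. For $\sigma>0$ it is continuous in $(K,x,X)$, and
it is at most $K(x,x)$. Dominated convergence gives continuity of $B$. As
$\sigma\downarrow0$, both $v_K$ and $B$ decrease to their values at $\sigma=0$, so
$B$ is upper semicontinuous there.

If $K_{F_n}\to K_F$, dominated convergence shows that
$\mathcal L_{F_n}\to\mathcal L_F$ in Hilbert--Schmidt norm and that the traces
converge. For positive operators this implies convergence in trace norm
\cite[Chapter 2]{simon}.
\end{proof}

For $\sigma>0$, define
\[
\Psi(F)=\lambda\Tr\big[L_F(L_F+\lambda)^{-1}\big]
=\sum_i\frac{\lambda\,\lambda_i(L_F)}{\lambda+\lambda_i(L_F)},\qquad
\Psi_*=\sup_{F\in\F}\Psi(F).
\]
The first inequality below is a known bound on learning curves \cite{ov}.

\begin{lemma}\label{l:psi}
We have $B(K_F,\mu^{\otimes T})\ge\Psi(F)$ and
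$\frac12w(\mathbf e,\lambda)\le\Psi_*\le2w(\mathbf e,\lambda)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{btrace}, the identity $\be L_{F,X}=L_F$, and
convexity of the operator inverse. For every $N$ we have
$\Psi(F)\le\lambda N+\sum_{i>N}\lambda_i(L_F)$, which gives the upper bound on
$\Psi_*$. Now let $N$ count the eigenvalues of $L_F$ above $\lambda$. Then
$\lambda N+\sum_{i>N}\lambda_i(L_F)\le2\Psi(F)\le2\Psi_*$. Hence
$N\le N_0:=\lfloor2\Psi_*/\lambda\rfloor$. Since $N_0$ does not depend on $F$, we
get $\mathbf e_{N_0}^2\le2\Psi_*$, and so $w(\mathbf e,\lambda)\le2\Psi_*$.
\end{proof}

The next lemma is the argument of Kiefer and Wolfowitz \cite{kw}. We use it to
choose kernels as well as input distributions.

\begin{lemma}\label{l:logdet}
Let $\mathcal C$ be a nonempty convex set of positive operators that is compact in
trace norm, and let $\gamma>0$. Then $\log\det(I+L/\gamma)$ attains its maximum on
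$\mathcal C$. Every maximizer $L$ satisfies
\[
\Tr\big[L'(L+\gamma)^{-1}\big]\le\Tr\big[L(L+\gamma)^{-1}\big]
\qquad\text{for all }L'\in\mathcal C .
\]
\end{lemma}

\begin{proof}
The determinant is continuous in trace norm. At a maximizer, the derivative of the
objective in the direction $L'-L$ equals $\Tr[(L'-L)(L+\gamma)^{-1}]$ and is
nonpositive.
\end{proof}

\section{Convergence Analysis of Upper Bounds}\label{sec:upper}

\subsection{Kernel Ridge Regression}\label{sec:krr}

By Lemma~\ref{l:compact}, $B(\cdot,\pi)$ has a maximizer $K_*$. Write
$B_*=B(K_*,\pi)$, and suppose first that $\sigma>0$. For $K\in\K$ and $0<t<1$, put
$K_t=(1-t)K_*+tK\in\K$. Then
\[
B_*\ge B(K_t,\pi)=(1-t)\mathcal Q(a_{K_t},K_*)+t\mathcal Q(a_{K_t},K)
\ge(1-t)B_*+t\mathcal Q(a_{K_t},K).
\]
Thus $\mathcal Q(a_{K_t},K)\le B_*$. As $t\to0$, the weights $a_{K_t}$ converge
pointwise to $a_{K_*}$. Fatou's lemma gives
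\begin{equation}\label{saddle}
\mathcal Q(a_{K_*},K)\le B_*\qquad\text{for all }K\in\K .
\end{equation}
By \eqref{linrisk}, the worst-case risk of $\widehat F_{K_*}$ is at most $B_*$.

Now let $\sigma=0$, and write $B_{\sigma'}$ for $B(\cdot,\pi)$ at noise level
$\sigma'$. The estimator built for $\sigma'>0$ has risk at most $\max B_{\sigma'}$
on noiseless data. Let $\beta=\lim_{\sigma'\downarrow0}\max B_{\sigma'}$. The sets
$\{B_{\sigma'}\ge\beta\}$ are nonempty, compact and nested. Any common point
satisfies $B_0\ge\beta$, so $\beta=\max B_0$. In both cases,
\begin{equation}\label{upper}
\R_\pi\le\max_{K\in\K}B(K,\pi).
\end{equation}

\subsection{Stochastic Gradient Descent}

We combine the regret argument of \cite{clw} with a covariance bound for averaged
SGD of the type used in \cite{jain}. The choice \eqref{feature} makes the bias
uniform over $\F$.

\begin{proposition}\label{p:sgd}
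In the setting of Theorem~\ref{t:sgd}, the maximum in \eqref{feature} is attained,
and
\[
\be\|\overline S\phi-F\|_\mu^2\le4(M/\sigma)^2\Psi(\phi).
\]
\end{proposition}

\begin{proof}
By Lemmas~\ref{l:compact} and~\ref{l:logdet}, the map $\phi$ exists and
\begin{equation}\label{biasunif}
\lambda\Tr\big[\mathcal L_F(\mathcal L_\phi+\lambda)^{-1}\big]\le\Psi(\phi)
\qquad\text{for all }F\in\F .
\end{equation}
Write $\phi_t=\phi(x_t)$ and $L=L_\phi$, with eigenvalues $\lambda_i$. Decompose
$S_t=U_t+V_t$, where $U_1=V_1=0$ and
\[
U_{t+1}=U_t-\eta(U_t\phi_t-F(x_t))\otimes\phi_t,\qquad
V_{t+1}=V_t(I-\eta\,\phi_t\otimes\phi_t)+\eta\,\epsilon_t\otimes\phi_t .
\]
Given the inputs, $U_t$ is deterministic and $V_t$ is centered. With bars denoting
averages,
\[
\be\|\overline S\phi-F\|_\mu^2=\be\|\overline U\phi-F\|_\mu^2+\be\|\overline V\phi\|_\mu^2 .
\]

\textbf{Bound on the first term.} Fix a Hilbert--Schmidt operator $A$. Put
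$\alpha=\|A\phi-F\|_\mu$ and $\rho_t=\|U_t\phi-F\|_\mu$. We apply
Assumption~\ref{a2} to each coordinate of $U_t\phi-F$ and use $\eta M^2=1/2$:
\begin{align*}
\be_{x_t}\|U_{t+1}-A\|_\HS^2-\|U_t-A\|_\HS^2
&\le-2\eta\langle U_t\phi-F,U_t\phi-A\phi\rangle_\mu+\eta^2M^2\rho_t^2\\
&\le-\tfrac32\eta\rho_t^2+2\eta\rho_t\alpha\ \le\ -\eta\rho_t^2+2\eta\alpha^2 .
\end{align*}
Summing over $t$ and using convexity of the squared norm gives
\[
\be\|\overline U\phi-F\|_\mu^2\le2\alpha^2+\frac{\|A\|_\HS^2}{\eta T}
\le\frac{2M^2}{\sigma^2}\big(\alpha^2+\lambda\|A\|_\HS^2\big).
\]
By \eqref{tik}, applied to each output coordinate, the minimum over $A$ of the last
parenthesis is the left side of \eqref{biasunif}. The first term is therefore at
most $2(M/\sigma)^2\Psi(\phi)$.

\textbf{Bound on the second term.} Assumption~\ref{a2} gives
$L^2\preceq\be(\phi_t\otimes\phi_t)^2\preceq M^2L$. Hence $\eta\|L\|\le1/2$ and
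$\be(I-\eta\,\phi_t\otimes\phi_t)^2\preceq I-\frac32\eta L$. Let
$C_t=\be V_t^*V_t$ and $\kappa=\frac23\eta\sigma^2$. If $C_t\preceq\kappa I$, then
\[
C_{t+1}\preceq\kappa\big(I-\tfrac32\eta L\big)+\eta^2\sigma^2L=\kappa I .
\]
So $C_t\preceq\kappa I$ for all $t$. For $u\ge t$, the conditional mean of $V_u$
given the first $t-1$ samples is $V_t(I-\eta L)^{u-t}$. Consequently,
\[
\be\|\overline V\phi\|_\mu^2
\le\frac2{T^2}\sum_{t\le u\le T}\Tr\big[C_tL(I-\eta L)^{u-t}\big]
\le\frac43\lambda\sum_i\min\{1,\eta T\lambda_i\}.
\]
We have $\eta T\le1/(2\lambda)$, and $\min\{1,z/2\}\le\frac32z/(1+z)$ for $z\ge0$.
The second term is thus at most $2\Psi(\phi)$. Since $M\ge\sigma$, the claim follows.
\end{proof}

\subsection{Unknown Input Distribution}

Here we choose the kernel on the training inputs together with the test input. The
leave-one-out analysis is in the spirit of \cite{fw}.

\begin{proposition}\label{p:free}
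In the setting of Theorem~\ref{t:width}(1),
$\R_{\rm free}\le10(M/\sigma)^2w(\mathbf d,\lambda)$.
\end{proposition}

\begin{proof}
Let $n=T+1$, let $x_n$ be the test input, and put $\xi=(x_1,\dots,x_n)$. Among the
matrices $K(\xi,\xi)$ with $K\in\K$, let $\mathbf K$ maximize
$\log\det(I+\mathbf K/\sigma^2)$. The maximizer is unique by strict concavity. It is
therefore equivariant under permutations of $\xi$ and, by Lemma~\ref{l:compact},
continuous in $\xi$. Put $H=\mathbf K(\mathbf K+\sigma^2)^{-1}$, and predict
$\widehat F(x_n)=\sum_{t\le T}H_{nt}y_t$.

Write $F_i=F(x_i)$. By exchangeability, the risk is at most
\[
\frac1n\,\be\sum_{i=1}^n\Big(\Big\|F_i-\sum_{j\ne i}H_{ij}F_j\Big\|^2
+\sigma^2\sum_{j\ne i}H_{ij}^2\Big).
\]
The vector inside the norm equals $\sum_j(I-H)_{ij}F_j+H_{ii}F_i$. Since
$0\preceq H\preceq I$, the sum over $i$ is at most
\[
2\Tr\big[(I-H)K_F(\xi,\xi)\big]+(2M^2+\sigma^2)\Tr H\le(2M^2+3\sigma^2)\Tr H .
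\]
The last step uses $I-H=\sigma^2(\mathbf K+\sigma^2)^{-1}$ and
Lemma~\ref{l:logdet}. Finally, $\mathbf K$ is the Gram matrix of $n$ outputs of one
member of $\F$. Hence, for every $N$,
\[
\frac{\sigma^2}n\Tr H\le\frac{\sigma^2N}n+\frac1n\sum_{i>N}\lambda_i(\mathbf K)
\le\lambda N+\mathbf d_N^2 .
\]
Take the infimum over $N$ and use $2M^2+3\sigma^2\le5M^2$.
\end{proof}

\subsection{Designed Inputs}

Fan's minimax theorem \cite{fan} allows a maximum over a compact convex set to be
exchanged with an infimum over a convex set. It requires the function to be concave
and upper semicontinuous in the first variable, and convex in the second. Since $B$
is affine in $\pi$, Lemma~\ref{l:compact} gives
\begin{equation}\label{fan}
\inf_\pi\max_{K\in\K}B(K,\pi)=\max_{K\in\K}\inf_Xb(K,X).
\end{equation}
It thus suffices to find good inputs for one known operator at a time. We do this by
volume sampling, as in \cite{gs,bbc}, with the noise included in the determinant.

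\begin{proposition}\label{p:volume}
For $F\in\F$, $\sigma\ge0$ and $0\le N\le T/2$,
\[
\inf_Xb(K_F,X)\le2\sum_{i>N}\lambda_i(L_F)+2\lambda N .
\]
\end{proposition}

\begin{proof}
Since $b$ is nondecreasing in $\sigma$, the case $\sigma=0$ follows by a limit. Let
$\sigma>0$, write $\lambda_i=\lambda_i(L_F)$, and set
\[
c_j=\frac1{j!}\int_{\X^j}\det\big(K_F(\xi,\xi)+\sigma^2I\big)\,d\mu^{\otimes j}(\xi).
\]
By the Cauchy--Binet formula,
$\int\det K_F(\xi,\xi)\,d\mu^{\otimes k}=k!\sum_{i_1<\dots<i_k}\lambda_{i_1}\cdots\lambda_{i_k}$.
Expanding in principal minors therefore gives
\[
g(z):=\sum_{j\ge0}c_jz^j=e^{\sigma^2z}\prod_i(1+\lambda_iz).
\]
Draw $X$ with density proportional to $\det(K_F(X,X)+\sigma^2I)$ with respect to
$\mu^{\otimes T}$, and let $\beta=\be\,b(K_F,X)$. Adding a point $x$ multiplies this
determinant by the Schur complement $v_{K_F}(x,X)+\sigma^2$. Hence
$\beta+\sigma^2=(T+1)c_{T+1}/c_T$.

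Let $c_j^{(i)}\ge0$ be the coefficients of $g_i=g/(1+\lambda_iz)$. The identity
$g'=\sigma^2g+\sum_i\lambda_ig_i$ shows that $\beta=\sum_i\lambda_ic_T^{(i)}/c_T$.
From $g=(1+\lambda_iz)g_i$ we get $\lambda_ic_T^{(i)}\le c_{T+1}$ and
$c_T^{(i)}\le c_T$. Use the first bound for $i\le N$ and the second for $i>N$:
\[
\beta\le\frac N{T+1}(\beta+\sigma^2)+\sum_{i>N}\lambda_i .
\]
Since $N\le T/2$, rearranging proves the claim.
\end{proof}

\section{Proofs of Minimax Lower Bounds}\label{sec:lower}

We use a Gaussian prior whose output covariance is proportional to that of the
noise. Its Bayes risk does not depend on this covariance. When the covariance is
spread over many directions, the prior concentrates on $\F$. The treatment of
adaptive inputs under a Gaussian prior is standard \cite{tww}.

\begin{proposition}\label{p:lower}
Let $\varphi:\X\to\mathbb R^n$ be continuous and square integrable. Let
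$\Gamma\succeq0$ have trace one, and let $0<\vartheta\le1$. Let
$J:\mathbb R^n\to\H_2$ have independent $N(0,\Gamma)$ columns. Generate the data
from $F=\vartheta J\varphi$ with noise $N(0,\sigma^2\Gamma)$. Then, for every event
$\mathcal A$ determined by $J$ and every estimator,
\[
\be\big[\|\widehat F-F\|_\mu^2\,\mathbf 1_{\mathcal A}\big]
\ge\vartheta^2\Big(1-\sqrt{3\,\mathbb P(\mathcal A^c)}\Big)B(K_\varphi,\pi).
\]
For adaptive inputs the same bound holds with $\inf_Xb(K_\varphi,X)$ in place of
$B(K_\varphi,\pi)$.
\end{proposition}

\begin{proof}
Let $(\gamma_j,f_j)$ be the eigenpairs of $\Gamma$ with $\gamma_j>0$. Then
\[
\gamma_j^{-1/2}\langle y_t,f_j\rangle
=\vartheta\langle g_j,\varphi(x_t)\rangle+\sigma\zeta_{jt},
\]
where the $g_j\in\mathbb R^n$ and the $\zeta_{jt}$ are independent standard
Gaussians. Each $j$ gives a scalar regression problem with Gaussian prior covariance
$\vartheta^2K_\varphi$.

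Let $\mathcal D$ denote the data together with the learner's internal randomness.
Given $\mathcal D$, the $g_j$ are independent Gaussians, with the posterior
covariance that belongs to the realized inputs. For adaptive inputs this follows by
induction on $t$. Indeed, given the past and the internal randomness, $x_t$ is fixed
and $y_t$ is a linear Gaussian observation.

Thus $\Delta=\widehat F-F$ is conditionally Gaussian in $L^2(\mu;\H_2)$. Since
$\sum_j\gamma_j=1$ and $q_{\vartheta^2K}\ge\vartheta^2q_K$,
\[
\be\big[\|\Delta\|_\mu^2\mid\mathcal D\big]
\ge b(\vartheta^2K_\varphi,X)\ge\vartheta^2b(K_\varphi,X).
\]
A real Gaussian variable $Z$ with any mean satisfies $\be Z^4\le3(\be Z^2)^2$. By
Cauchy--Schwarz over pairs of coordinates, the same holds for the norm of a Gaussian
vector. Put $P=\mathbb P(\mathcal A^c\mid\mathcal D)$. Cauchy--Schwarz now gives
\[
\be\big[\|\Delta\|_\mu^2\mathbf 1_{\mathcal A}\mid\mathcal D\big]
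\ge\big(1-\sqrt{3P}\big)_+\,\be\big[\|\Delta\|_\mu^2\mid\mathcal D\big]
\ge\vartheta^2\big(1-\sqrt{3P}\big)_+\,b(K_\varphi,X).
\]
For a design $\pi$, the inputs are independent of $J$. Hence
$\be[\sqrt P\mid X]\le\sqrt{\mathbb P(\mathcal A^c)}$, and the first claim follows.
For adaptive inputs, bound $b$ below by its infimum and use
$\be\sqrt P\le\sqrt{\mathbb P(\mathcal A^c)}$.
\end{proof}

Fix $F\in\F$ and an orthonormal basis of $\H_2$. Let $F^n:\X\to\mathbb R^n$ list the
first $n$ coordinates of $F$. Apply Proposition~\ref{p:lower} with $\varphi=F^n$,
$\vartheta<1$ and $\mathcal A=\{\vartheta\|J\|\le1\}$. Take $\Gamma$ to be $1/m$
times an orthogonal projection of rank $m$. On $\mathcal A$, the target is a
contraction applied to $F$, so it belongs to $\F$. By the law of large numbers,
$J^*J\to I_n$ in probability as $m\to\infty$. Thus $\mathbb P(\mathcal A)\to1$.
Letting $m\to\infty$ and then $\vartheta\to1$, we obtain
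\begin{equation}\label{lowern}
\R_\pi\ge B(K_{F^n},\pi),\qquad\R_{\rm ad}\ge\inf_Xb(K_{F^n},X).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Fix $(x,X)$. The coordinate projections converge to the identity in operator norm on
the finite-dimensional span of $F(x),F(x_1),\dots,F(x_T)$. By \eqref{qform},
\[
(1-o(1))\,q_{K_F}\le q_{K_{F^n}}\le q_{K_F}
\]
uniformly in $a$. Hence $v_{K_{F^n}}\uparrow v_{K_F}$, also when $\sigma=0$.
Monotone convergence and \eqref{lowern} give $\R_\pi\ge B(K_F,\pi)$. Together with
\eqref{upper}, this proves the formula. Part (1) follows from Section~\ref{sec:krr}.
For $F=F_*$, the lower bound used only contractions of $F_*$ and known Gaussian
noise. This proves part (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:adapt}]
Formula \eqref{design} follows from Theorem~\ref{t:exact} and \eqref{fan}. Let $\X$
be compact and $\sigma>0$. The continuous functions $b(K_{F^n},\cdot)$ increase to
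the continuous function $b(K_F,\cdot)$ on $\X^T$. By Dini's theorem they converge
uniformly. So \eqref{lowern} gives $\R_{\rm ad}\ge\inf_Xb(K_F,X)$ for every
$F\in\F$. The inequality $\R_{\rm ad}\le\inf_\pi\R_\pi$ is immediate.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:sgd} and~\ref{t:pca}]
Theorem~\ref{t:exact} and Lemma~\ref{l:psi} give $\R_{\rm iid}\ge\Psi_*$.
Proposition~\ref{p:sgd} bounds the risk of SGD, and hence $\R_{\rm iid}$, by
$4(M/\sigma)^2\Psi_*$. This proves Theorem~\ref{t:sgd}. With the bounds on $\Psi_*$
in Lemma~\ref{l:psi}, it also proves Theorem~\ref{t:pca}(1).

The upper bound in Theorem~\ref{t:pca}(2) follows from \eqref{design} and
Proposition~\ref{p:volume}. For the lower bound, note that $T$ outputs span at most
$T$ dimensions. By \eqref{qform} and \eqref{lowern}, for any $\sigma\ge0$,
\begin{equation}\label{tail}
\R_{\rm ad}\ge\inf_{\dim V\le T}\int\dist(F^n(x),V)^2d\mu(x)=\sum_{i>T}\lambda_i(L_{F^n}).
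\end{equation}
Let $n\to\infty$, and then take the supremum over $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:width}]
The upper bound in (1) is Proposition~\ref{p:free}. For the upper bound in (2), use
\eqref{design} and Proposition~\ref{p:volume}. If $\sigma>0$, take $N$ to be the
smaller of $\lfloor T/2\rfloor$ and an index attaining $w(\mathbf d,\lambda)$. If
$\sigma=0$, take $N=\lfloor T/2\rfloor$.

Put $\beta=\sup_\mu\R_{\rm ad}$, so that $\beta\le\sup_\mu\R_{\rm iid}$. It remains
to show that $\mathbf d_{2T}^2\le2\beta$ and $w(\mathbf d,\lambda)\le4\beta$. Fix
$F\in\F$ and write $\varphi=F^n$. Since $F(\X)$ is compact,
$d_N(F^n(\X))\to d_N(F(\X))$ for each $N$. As $\mu$ varies, the matrices $L_\varphi$
fill the compact convex hull $\mathcal C$ of
$\{\varphi(x)\otimes\varphi(x):x\in\X\}$.

\textbf{Step 1.} Let $P$ range over the matrices with $0\preceq P\preceq I$ and
$\Tr P\le T$. By \eqref{tail},
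\[
\max_{L\in\mathcal C}\min_P\Tr[L(I-P)]\le\beta .
\]
The minimax theorem gives one $P$ such that
$\langle\varphi(x),(I-P)\varphi(x)\rangle\le\beta$ for all $x$. At most $2T$
eigenvalues of $P$ exceed $1/2$. The span $V$ of their eigenvectors satisfies
$\dist(\varphi(x),V)^2\le2\beta$ for all $x$. Letting $n\to\infty$ and varying $F$
gives $\mathbf d_{2T}^2\le2\beta$. This completes the case $\sigma=0$, because
$w(\mathbf d,0)\le\mathbf d_{2T}^2$.

\textbf{Step 2.} Let $\sigma>0$. Choose $L\in\mathcal C$ by Lemma~\ref{l:logdet}
with $\gamma=\lambda$, and choose $\mu$ with $L_\varphi=L$. Put
$\mathcal N=\Tr[L(L+\lambda)^{-1}]$. For any inputs $X$, let
$A=L_{\varphi,X}+\lambda$. Since $L_{\varphi,X}\in\mathcal C$,
\[
\Tr\big[AL(L+\lambda)^{-2}\big]
\le\Tr\big[L_{\varphi,X}(L+\lambda)^{-1}\big]+\mathcal N\le2\mathcal N .
\]
Cauchy--Schwarz gives
$\mathcal N^2\le\Tr[LA^{-1}]\,\Tr[AL(L+\lambda)^{-2}]$. By \eqref{btrace} we get
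$b(K_\varphi,X)\ge\lambda\mathcal N/2$, and then \eqref{lowern} gives
$\lambda\mathcal N\le2\beta$.

Let $V$ be spanned by the eigenvectors of $L$ with eigenvalue above $\lambda$. Then
$\dim V\le2\mathcal N$, so $\dim V\le N_0:=\lfloor4\beta/\lambda\rfloor$. For every
$x$, Lemma~\ref{l:logdet} gives
\[
\dist(\varphi(x),V)^2\le2\lambda\big\langle\varphi(x),(L+\lambda)^{-1}\varphi(x)\big\rangle
\le2\lambda\mathcal N\le4\beta .
\]
The index $N_0$ depends on neither $n$ nor $F$. Hence $\mathbf d_{N_0}^2\le4\beta$,
and so $w(\mathbf d,\lambda)\le4\beta$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:disc}

Under Assumption~\ref{a1}, a nonlinear operator learning problem has the same
minimax risk as a weakly regular linear problem inside it. Ridge regression attains
this risk, and averaged SGD attains it up to a constant.

The result also shows where nonlinear methods can help. Let a class satisfy only
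Assumption~\ref{a1}(iii). For fixed weights $a$, the condition
$\mathcal Q(a,K)\le t$ is preserved by convex combinations, by decreasing $K$, and
by pointwise limits. The best worst-case risk of linear estimators on the class
therefore equals the minimax risk of the smallest class that contains it and
satisfies Assumption~\ref{a1}. A nonlinear method can gain in worst-case risk only
by using structure that this enlargement removes, such as sparsity or smoothness of
the outputs in a known basis. Classes with output smoothness, including those of
\cite{hwz}, lie outside our theorems.

Three further limitations should be noted. First, exactness concerns noiseless data
or the worst noise of a given total variance. A fixed noise of small effective rank
may be easier. Second, Theorem~\ref{t:sgd} concerns the averaged iterate, whereas
\cite{ys} studies the last iterate. Third, the kernel $K_*$ and the feature map
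$\phi$ depend on the class and on the input distribution. They solve concave
maximization problems over $\K$ that use no labels, but we do not give a general
efficient algorithm for these problems.

\appendix
\section{Proofs for Section~\ref{sec:app}}

\subsection{Proof of Theorem~\ref{t:finite}}

Section~\ref{sec:krr} applies to the compact convex set $\K$ and gives the upper
bound. For the lower bound, factor a maximizer as $K_*=\Phi^\top\Phi$, and let
$\varphi(x)$ be the column of $\Phi$ indexed by $x$. Let $J$ be as in
Proposition~\ref{p:lower}, whose proof does not use the dimension of $\H_2$. Then
\[
\Tr(A_jK_{J\varphi})^{1/2}=\|J\Phi A_j^{1/2}\|_\HS .
\]
This variable has second moment $\Tr(A_jK_*)\le1$. As a function of the standard
Gaussian coordinates of $J$, it is Lipschitz with constant
$\|\Gamma\|^{1/2}\|\Phi A_j^{1/2}\|\le m^{-1/2}$. By Gaussian concentration, it
exceeds $1+u/\sqrt m$ with probability at most $e^{-u^2/2}$.

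Take $u=\sqrt{2\log(3\ell/\delta^2)}$, $\vartheta=(1+u/\sqrt m)^{-1}$ and
$\mathcal A=\{\vartheta J\varphi\in\F\}$. A union bound gives
$\mathbb P(\mathcal A^c)\le\delta^2/3$. Proposition~\ref{p:lower} now gives the
claim. \qed

\subsection{Proof of Theorem~\ref{t:weak}}

Put $p=2r+1$, $\tau=(\lambda/R^2)^{1/p}$ and
$C_\theta=\theta^\theta(1-\theta)^{1-\theta}$. By calculus,
\begin{equation}\label{calc}
\frac{u^p}{1+u^p}\le C_\theta u^s\quad(u\ge0),\qquad
\text{with equality at }u_*=\Big(\frac{1-\theta}\theta\Big)^{1/p}.
\end{equation}
The asserted risk is $(1+o(1))\,C_\theta Q_s\lambda\tau^{-s}$.

\textbf{Lower bound.} Let $x$ be a centered Gaussian whose covariance has
$n=\lfloor Q_s(u_*\tau)^{-s}\rfloor$ nonzero eigenvalues, all equal to $u_*\tau$.
This input law is admissible for large $T$. The Gaussian noises in
Section~\ref{sec:lower} have total variance exactly $\sigma^2$, so they are
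admissible too. Theorem~\ref{t:exact} and Lemma~\ref{l:psi}, applied to $K_0$, bound
the minimax risk below by
\[
n\lambda\frac{u_*^p}{1+u_*^p}=(1+o(1))\,C_\theta Q_s\lambda\tau^{-s}.
\]

\textbf{Upper bound.} Let $g(z)=z^{p-1}/(z^p+\tau^p)$ and $\rho(z)=1-zg(z)$. Given
the inputs, the risk of \eqref{filter} is at most
\[
R^2\big\|L_C^r\rho(\widehat L)L_C^{1/2}\big\|_\HS^2
+\lambda\Tr\big[L_C\widehat Lg(\widehat L)^2\big].
\]
Let $(e_i)$ be an orthonormal eigenbasis of $L_C$ with eigenvalues $\lambda_i$, and
put $\rho_{ik}=\langle e_i,\rho(\widehat L)e_k\rangle$. Young's inequality gives
$\lambda_i^{p-1}\lambda_k\le\frac{p-1}p\lambda_i^p+\frac1p\lambda_k^p$. Since
$\rho_{ik}=\rho_{ki}$,
\[
\big\|L_C^r\rho(\widehat L)L_C^{1/2}\big\|_\HS^2=\sum_{i,k}\lambda_i^{p-1}\lambda_k\rho_{ik}^2
\le\sum_i\lambda_i^p\big\langle e_i,\rho(\widehat L)^2e_i\big\rangle .
\]
Put $u_i=\lambda_i/\tau\le1/\tau$. Let $Z_i\ge0$ be a random variable whose law is
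the expected spectral measure of $\widehat L/\tau$ at $e_i$. The risk is then at most
\[
\lambda\sum_i\be\,h(u_i,Z_i),\qquad h(u,z)=\frac{u^p+uz^{2p-1}}{(1+z^p)^2}.
\]
By \eqref{moment} and $\Tr L_C\le1$,
\[
\be(Z_i-u_i)^2=\tau^{-2}\,\be\|(\widehat L-L_C)e_i\|^2\le\kappa u_i,\qquad
\kappa=\frac c{T\tau}.
\]
Here $\kappa\to0$, because $p>1$. Fix $U\ge1$ such that
$C_\theta U^s\ge4^p+2+8cR^2/\sigma^2$.

\textbf{Case 1: $u_i\le U$.} The functions $(1+z^p)^{-2}$ and $z^{2p-1}(1+z^p)^{-2}$
are Lipschitz on $[0,\infty)$. Also $h(u,u)=u^p/(1+u^p)$. By \eqref{calc},
\[
\be\,h(u_i,Z_i)\le C_\theta u_i^s+C_p(u_i^p+u_i)\sqrt{\kappa u_i}
\le\big(C_\theta+C_{p,U}\sqrt\kappa\big)u_i^s .
\]

\textbf{Case 2: $u_i>U$.} We always have $h(u_i,z)\le2u_i^p$, and
$h(u_i,z)\le4^p+2$ when $z\ge u_i/2$. Chebyshev's inequality gives
$\mathbb P(Z_i<u_i/2)\le4\kappa/u_i$. Moreover,
$\kappa u_i^{p-1}\le\kappa\tau^{1-p}=cR^2/\sigma^2$. Therefore
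\[
\be\,h(u_i,Z_i)\le4^p+2+8cR^2/\sigma^2\le C_\theta u_i^s .
\]

Finally, $\sum_iu_i^s\le Q_s\tau^{-s}$. Summing the two cases proves the upper bound,
uniformly over $\mathcal P_\omega$. \qed

\subsection{Proof of Theorem~\ref{t:hol}}

Let $a_k=(k+1)^{-\alpha}$. Arrange the numbers $a^\nu=\prod_ka_k^{\nu_k}$, over
finitely supported multi-indices with $|\nu|\le D$, as
$\varepsilon_1\ge\varepsilon_2\ge\cdots$. We claim that
\begin{equation}\label{holwidth}
\mathbf d_{2N}\le\varepsilon_{N+1},\qquad\mathbf d_{N-1}\ge\varepsilon_N/2\qquad(N\ge1).
\end{equation}

For the first inequality we use Babenko's multipliers \cite{babenko}. Let
$z\in\mathbb B$ be finitely supported, so that the expansion
$G(z)=\sum_\nu c_\nu z^\nu$ converges absolutely. Put
$\varepsilon=\varepsilon_{N+1}$, and let $\xi$ be a standard Cauchy variable. Since
$\be\,t^{i\xi}=\min\{t,1/t\}$ for $t>0$,
\[
\varepsilon\,\be\big[\varepsilon^{-i\xi}G\big((a_k^{i\xi}z_k)_k\big)\big]
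=\sum_\nu\min\{a^\nu,\varepsilon^2/a^\nu\}\,c_\nu z^\nu .
\]
The left side has norm at most $\varepsilon$. The right side differs from
$G((a_kz_k)_k)$ by a combination of the at most $N$ vectors $c_\nu$ with
$a^\nu>\varepsilon$. Their real and imaginary parts span at most $2N$ real
dimensions. The points $(a_kz_k)_k$ are dense in $\X$, so the first inequality
follows.

For the second inequality, take $N$ multi-indices with $a^\nu\ge\varepsilon_N$. They
involve finitely many variables. Choose a law for $z$ on the closed unit ball in these
variables that maximizes $\sum_\nu\log m_\nu$, where $m_\nu=\be|z^\nu|^2$.
Differentiating toward point masses shows that $\sum_\nu|z^\nu|^2/m_\nu\le N$ on the
whole ball. We may give the coordinates independent uniform phases, since this does
not change $m_\nu$. With orthonormal vectors $f_\nu,f_\nu'\in\H_2$, set
\[
G(z)=\sum_\nu(2Nm_\nu)^{-1/2}z^\nu(f_\nu-if_\nu').
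\]
Then $\|G\|\le1$ on $\mathbb B$. The coordinates of $\operatorname{Re}G((a_kz_k)_k)$
are orthogonal in $L^2$. At least $2N-1$ of them have second moment at least
$\varepsilon_N^2/(4N)$. The mean squared distance of this vector from any subspace of
dimension $N-1$ is therefore at least $\varepsilon_N^2/4$. This proves
\eqref{holwidth}.

The number of $\nu$ with $a^\nu\ge u^{-\alpha}$ is the number of multisets of at most
$D$ integers, each at least $2$, whose product is at most $u$. For $D<\infty$ it has
order $u(\log u)^{D-1}$, by the elementary estimate for the $D$-fold divisor sum. For
$D=\infty$, Oppenheim's theorem \cite{opp} states that it is asymptotic to
\[
\frac{u\,e^{2\sqrt{\log u}}}{2\sqrt\pi\,(\log u)^{3/4}} .
\]
In both cases the count has order $u\Lambda(u)$. Also,
$\Lambda(Cu\Lambda(u)^t)\asymp\Lambda(u)$ for fixed $C>0$ and $t\in\mathbb R$. It
follows that $\mathbf d_N\asymp\varepsilon_N\asymp(\Lambda(N)/N)^\alpha$. Balancing
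$\mathbf d_N^2$ against $N/u$ gives $w(\mathbf d,1/u)\asymp\psi(u)$.
Theorem~\ref{t:width} completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{adm} B.~Adcock, N.~Dexter, and S.~Moraga. Optimal approximation of
infinite-dimensional holomorphic functions. arXiv:2305.18642, 2023.

\bibitem{amp} B.~Adcock, G.~Maier, and R.~Parhi. Towards sharp minimax risk bounds
for operator learning. arXiv:2512.17805, 2025.

\bibitem{alberti} G.~S. Alberti, M.~Holzleitner, L.~Rosasco, and M.~Santacesaria.
Kernel-based learning of analytic operators and parametric PDEs. arXiv:2611.09612, 2026.

\bibitem{babenko} K.~I. Babenko. On the best approximation of a class of analytic
functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 22:631--640, 1958.

\bibitem{batlle} P.~Batlle, M.~Darcy, B.~Hosseini, and H.~Owhadi. Kernel methods are
competitive for operator learning. \emph{J. Comput. Phys.}, 496:112549, 2024.

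\bibitem{bbc} A.~Belhadji, R.~Bardenet, and P.~Chainais. Kernel interpolation with
continuous volume sampling. In \emph{ICML}, 2020.

\bibitem{survey} S.~Brugiapaglia, N.~R. Franco, and N.~H. Nelsen. A short tour of
operator learning theory: Convergence rates, statistical limits, and open questions.
arXiv:2603.00819, 2026.

\bibitem{clw} N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth. Worst-case quadratic
loss bounds for prediction using linear functions and gradient descent.
\emph{IEEE Trans. Neural Networks}, 7:604--619, 1996.

\bibitem{chen} J.~Chen and D.~Sanz-Alonso. Optimal multiscale learning of linear
operators. arXiv:2606.16913, 2026.

\bibitem{cd} A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings.
\emph{IMA J. Numer. Anal.}, 36:1--12, 2016.

\bibitem{dlm} D.~L. Donoho, R.~C. Liu, and B.~MacGibbon. Minimax risk over
hyperrectangles, and implications. \emph{Ann. Statist.}, 18:1416--1437, 1990.

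\bibitem{fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA},
39:42--47, 1953.

\bibitem{fw} J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss
bounds. \emph{J. Comput. System Sci.}, 64:76--102, 2002.

\bibitem{gs} V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix
reconstruction. In \emph{SODA}, 2012.

\bibitem{hwz} L.~D. Hoang, S.~Wang, and J.~Zech. Minimax operator learning for
holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.

\bibitem{jain} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla, and
A.~Sidford. A Markov chain theory approach to characterizing the minimax optimality
of stochastic gradient descent (for least squares). In \emph{FSTTCS}, 2017.

\bibitem{jn} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery in
Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.},
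46:1603--1629, 2018.

\bibitem{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems.
\emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem{klm} N.~B. Kovachki, S.~Lanthaler, and H.~Mhaskar. Data complexity estimates
for operator learning. arXiv:2405.15992, 2024.

\bibitem{neural} N.~Kovachki, Z.~Li, B.~Liu, K.~Azizzadenesheli, K.~Bhattacharya,
A.~Stuart, and A.~Anandkumar. Neural operator: Learning maps between function spaces
with applications to PDEs. \emph{J. Mach. Learn. Res.}, 24(89):1--97, 2023.

\bibitem{lmk} S.~Lanthaler, S.~Mishra, and G.~E. Karniadakis. Error estimates for
DeepONets: A deep learning framework in infinite dimensions.
\emph{Trans. Math. Appl.}, 6:tnac001, 2022.

\bibitem{lz} Y.~Li and G.~Zhang. Nearly optimal Kolmogorov widths under holomorphic
mappings. arXiv:2608.05581, 2026.

\bibitem{liu} Y.~Liu. Sharp minimax rates for learning Lipschitz operators under
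product measures. arXiv:2612.00555, 2026.

\bibitem{opp} A.~Oppenheim. On an arithmetic function (II).
\emph{J. London Math. Soc.}, 2:123--130, 1927.

\bibitem{ov} M.~Opper and F.~Vivarelli. General bounds on Bayes errors for regression
with Gaussian processes. In \emph{Advances in Neural Information Processing Systems
11}, 1999.

\bibitem{pwx} R.~Pathak, M.~J. Wainwright, and L.~Xiao. Noisy recovery from random
linear observations: Sharp minimax rates under elliptical constraints.
\emph{Ann. Statist.}, 52, 2024.

\bibitem{pilz} J.~Pilz. Minimax linear regression estimation with symmetric parameter
restrictions. \emph{J. Statist. Plann. Inference}, 13:297--318, 1986.

\bibitem{pinsker} M.~S. Pinsker. Optimal filtering of square-integrable signals in
Gaussian noise. \emph{Probl. Inf. Transm.}, 16:120--133, 1980.

\bibitem{simon} B.~Simon. \emph{Trace Ideals and Their Applications}. American
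Mathematical Society, second edition, 2005.

\bibitem{tww} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski.
\emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem{vp} S.~Verd\'u and H.~V. Poor. On minimax robustness: A general approach and
applications. \emph{IEEE Trans. Inform. Theory}, 30:328--340, 1984.

\bibitem{ys} J.-Q. Yang and L.~Shi. Stochastic gradient descent for operator learning
in Hilbert spaces: Convergence rates and minimax lower bounds. arXiv:2402.04691, 2024.

\end{thebibliography}
\end{document}
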